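\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\hp}{\widehat p}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{Finite-Sample Conditional Inference for Partially Identified Parameters after Arbitrary Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han and McCloskey construct confidence intervals for a partially identified parameter that are valid given a polyhedral selection event. Their guarantee is asymptotic, concerns one fixed policy, and is weighted by the probability of selection. We construct intervals without these restrictions. With independent observations, they have correct finite-sample coverage given any event of positive probability, simultaneously for all policies in a possibly infinite class. The construction adjusts the level of an unconditional interval according to how many observations must be changed to overturn the selection. It rests on an isoperimetric inequality for product measures with an asymptotically sharp constant. A second version handles dependent data. The excess length is of root-$n$ order in the polyhedral setting, and its growth near the selection boundary has the best possible leading constant.
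\end{abstract}

\section{Introduction}

A policy is often evaluated only because the data made it look promising, and the data often bound its welfare without identifying it. Han and McCloskey (2024; HM henceforth) give confidence intervals (CIs) that address both problems. Let $[L(d),U(d)]$ be the identified interval for a fixed policy $d$, and let $E$ be the event that $d$ is selected. Their Theorem 6.1 provides an interval $C^*$ such that
\begin{equation}\label{eq:HM}
\liminf_{n\to\infty}\inf_{\PP\in\cP_n}\Big[\PP\big([L(d),U(d)]\subseteq C^*\mid E\big)-(1-\alpha)\Big]\cdot\PP(E)\ge0 .
\end{equation}
It requires finitely many policies, an event $E$ that splits into polyhedra, and an asymptotically normal estimator whose variance is bounded away from zero in the relevant directions. Their Theorem 6.2 lets the policy be chosen in any way, but its coverage is unconditional.

This paper shows that one can have both properties, in finite samples and without those conditions. For independent observations, our main result (Theorem \ref{thm:finite}) gives intervals $C_d(\ha)$ such that
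\begin{equation}\label{eq:goal}
\PP\big([L(d),U(d)]\subseteq C_d(\ha)\text{ for all }d\mid E\big)\ge1-\alpha
\end{equation}
for every $n$ and every event $E$ of positive probability. The only other input is an unconditional confidence band, which Hoeffding's or McDiarmid's inequality supplies for bounded data. Selection need not be polyhedral or randomized, variances may vanish, and there may be infinitely many policies and bounds. The factor $\PP(E)$ is gone. This factor matters: we give a design satisfying all of HM's assumptions in which their 95\% interval has conditional coverage zero.

Three further results accompany this one. Theorem \ref{thm:asymp} allows dependent data. It obtains \eqref{eq:HM}, simultaneously in $d$ and for arbitrary selection regions, from a subset of HM's assumptions. Theorem \ref{thm:gate} shows that, for independent data, a safeguard that is asymptotically never triggered removes the factor $\PP(E)$ from the guarantee for HM's own interval. Theorem \ref{thm:length} shows that our intervals have root-$n$ excess length and approach the unconditional ones when selection is clear.

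Conditional inference after nonrandomized selection has mostly relied on the truncated normal pivot of Lee et al.\ (2016), with asymptotic justifications in Tian and Taylor (2017), Tibshirani et al.\ (2018), Andrews et al.\ (2024) and McCloskey (2024). Guarantees for rare selections are available when the selection is randomized (Tian and Taylor, 2018; Panigrahi, 2023). The most recent such result we know, Bakshi et al.\ (2026), leaves the selection probability unrestricted, but it is asymptotic for non-Gaussian data and randomizes the choice of winner. Zrnic and Fithian (2024, 2025) and Shi and Barber (2026) obtain intervals that adapt to the strength of selection, with unconditional coverage. We know of no earlier finite-sample, distribution-free conditional guarantee for an arbitrary deterministic selection rule.

Several ingredients are borrowed. Spending part of $\alpha$ on a confidence bound for a nuisance parameter goes back to Berger and Boos (1994). Correcting for selection by deflating the nominal level appears in Rogers et al.\ (2016) and Zrnic and Jordan (2023), where the deflation comes from randomization. The number of observations that must change to overturn a conclusion is the distance to instability used in differential privacy (Dwork and Lei, 2009) and the fragility index of Walsh et al.\ (2014). Terada and Shimodaira (2017) use the distance to a selection boundary for approximate selective inference. Our contribution is to show that such a distance yields a conditionally valid lower confidence bound for the selection probability itself, whatever the event.

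Sections \ref{sec:motiv} and \ref{sec:illus} present the problem and the idea. Section \ref{sec:frame} sets out the framework and Section \ref{sec:ex} gives examples. Section \ref{sec:CI} contains the coverage results and Section \ref{sec:length} studies length. Proofs are in the appendix. Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

\section{Motivating Example: A Funding Threshold}\label{sec:motiv}

Let $(Y_i,D_i)$ be i.i.d.\ binary outcomes and treatments. The bounds of Manski (1990) on the success rate under treatment are $L=\PP(Y=1,D=1)$ and $U=1-\PP(Y=0,D=1)$. A funder asks for a CI only on the event $E=\{\widehat L\ge0.9\}$, where $\widehat L$ is the sample frequency.

Suppose that $L=1/2$ and that the other three cells have probability $1/6$ each. The assumptions of HM's Theorem 6.1 hold. Their 95\% equal-tailed interval puts its lower endpoint above $1/2$ whenever
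\[
\frac{\bar\Phi(z+r)}{\bar\Phi(z)}<0.025,\qquad z=\frac{0.4\sqrt n}{\widehat\sigma},\quad r=\frac{\sqrt n(\widehat L-0.9)}{\widehat\sigma},\quad\widehat\sigma^2=\widehat L(1-\widehat L).
\]
Let $n$ end in the digit 9. On $E$ we then have $n(\widehat L-0.9)\ge0.9$ and $\widehat\sigma^2\le0.09$, so $zr\ge4$. By \eqref{eq:H} below, the ratio is at most $e^{-4}<0.025$. Thus the interval misses $L$ in every sample in which it is reported.\footnote{If $\widehat L=1$, the convention in HM's Appendix F sets the endpoint to the estimate, which also misses $L$.} There is no conflict with \eqref{eq:HM}, because $\PP(E)\to0$. However, the funder does not know $\PP(E)$, and lucky selections of poor programs are the reason to ask for conditional coverage.

A second difficulty arises when the funder retains several policies and then picks one informally. The conditional interval of HM protects each fixed policy, but does not protect this later choice. Statement \eqref{eq:goal} resolves both difficulties.

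\section{The Difficulty and Our Approach: An Illustration}\label{sec:illus}

An interval that fails with probability at most $\ve$ fails with probability at most $\ve/\pi$ given $E$, where $\pi=\PP(E)$. If $\pi$ were known, we could use an unconditional interval with $\ve=\alpha\pi$. A plug-in estimate of $\pi$ is of no use, because a sample conditioned on a rare event typically resembles a sample from a borderline population.

There is nevertheless information about $\pi$ in how far inside $E$ the sample falls. If $X\sim N(\mu,1)$ and $E=\{X\ge0\}$, then $\PP(X\ge r\mid E)=H(\pi,r)$, where $H(q,r)\equiv\Phi(\Phi^{-1}(q)-r)/q$. Since $\phi(x+r)\le e^{-zr}\phi(x)$ for $x\ge z$ and $r\ge0$,
\begin{equation}\label{eq:H}
H(\bar\Phi(z),r)=\bar\Phi(z+r)/\bar\Phi(z)\le e^{-zr}.
\end{equation}
A rare event is therefore only just attained when it occurs, and a comfortable margin is evidence that $\pi$ is not small. We show that this half-line is the worst case. For a suitable definition of the margin, $H(\pi,r)$ bounds its conditional tail for every event and every distribution of independent observations. We can then bound $\pi$ from below and deflate the level accordingly.

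\section{General Inference Framework}\label{sec:frame}

The data are $S=(S_1,\dots,S_n)$, with distribution $\PP\in\cP_n$. The set of policies $\cD$ may be infinite.

\begin{assumption}\label{ass:bounds}
There is an unknown bounded function $p$ on a countable set $\cT$ such that, for known nonempty subsets $\cT_L(d)$ and $\cT_U(d)$, the welfare $W(d)$ of each $d\in\cD$ satisfies
\[
L(d)\equiv\sup_{t\in\cT_L(d)}p(t)\le W(d)\le\inf_{t\in\cT_U(d)}p(t)\equiv U(d).
\]
\end{assumption}

HM's Assumption 4.1 is the finite case, with one $t$ for each affine component of a bound. We let $\cT$ also index any other quantities used in selection. We write $\hp$ for an estimator of $p$, $\widehat L(d)$ and $\widehat U(d)$ for the plug-in bounds, and $\|\cdot\|$ for the supremum norm.

\begin{definition}\label{def:base}
A base family consists of a possibly random set $\cD_0\subseteq\cD$ and intervals $C_d(\ve)$, $\ve\in[0,1)$, that grow as $\ve$ decreases, with $C_d(0)=\mathbb R$. Let $V(\ve)$ be the event that $[L(d),U(d)]\subseteq C_d(\ve)$ for all $d\in\cD_0$. The family is exact if $\PP(V(\ve))\ge1-\ve$ for all $\ve$ and $\PP\in\cP_n$. It is asymptotic if $\liminf_n\inf_{\PP\in\cP_n}\PP(V(\ve))\ge1-\ve$ for each fixed $\ve$.
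\end{definition}

A base family is an ordinary unconditional procedure. A simultaneous band has $\cD_0=\cD$ and protects any later choice of policy. For a single policy $d$ one can take $\cD_0=\{d\}$ and use a shorter interval, such as that of Chernozhukov et al.\ (2013).

The selection event $E$ is specified in advance. It could be $\{d\in\cD(\hp)\}$, the event that the estimated set equals a given set, or any other cell of a given partition of the sample space. We measure how securely it occurred by a statistic $R\ge0$, the \emph{margin}, defined in one of two ways.

\begin{assumption}[Independent data]\label{ass:ind}
$S_1,\dots,S_n$ are independent. There is a measurable function $N_E$ of the sample, with values in $\{0,1,\dots,\infty\}$, that is zero outside $E$ and changes by at most one when one observation is replaced. The margin satisfies
\[
0\le R\le\delta_n\max\{N_E-1,0\},\qquad\delta_n\equiv\frac2{\sqrt{n+1+\log n}} .
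\]
\end{assumption}

Only independence is a restriction here. The largest choice of $N_E$ is the smallest number of observations that must be replaced to leave $E$, and any computable lower bound on it may be used in $R$. A rule that uses independent randomization is handled by conditioning on the random seed.

\begin{assumption}[Gaussian approximation]\label{ass:gauss}
There are scales $s_\PP:\cT\to(0,\infty)$ and tight centered Gaussian elements $G_\PP$ of $\ell^\infty(\cT)$, with all variances at most one, such that $G_n\equiv\sqrt n(\hp-p)/s_\PP$ satisfies
\[
\sup_{\PP\in\cP_n}\sup_{f\in BL_1}|\EE f(G_n)-\EE f(G_\PP)|\to0 .
\]
The margin is zero outside $E$. There are nonrandom maps $g=g_{n,\PP}:\ell^\infty(\cT)\to[0,\infty]$ with $g(x)\le g(y)+\|x-y\|$ such that, for each $M$, $\min\{R,M\}-\min\{g(G_n),M\}\to0$ in probability uniformly over $\cP_n$.
\end{assumption}

Here $BL_1$ is the set of functions with supremum norm and Lipschitz constant at most one, and outer expectations are used where needed. The conditions on $R$ do not restrict the shape of the selection region. Suppose that $E=\{\hp\in\mathcal S\}$ for any set $\mathcal S$, and that $\|\widehat s/s_\PP-1\|\to0$ in probability uniformly. Set $R=0$ outside $E$, and on $E$ set
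\begin{equation}\label{eq:gmargin}
R=\sup\{r\ge0:\hp+h\in\mathcal S\text{ whenever }|h(t)|\le r\widehat s(t)/\sqrt n\text{ for all }t\}.
\end{equation}
The conditions then hold with $g(x)$ the distance from $x$ to $\{y:p+s_\PP y/\sqrt n\notin\mathcal S\}$.

Both margins obey the same inequality.

\begin{proposition}\label{prop:iso}
Let $r>0$.
\begin{enumerate}
\item Under Assumption \ref{ass:ind}, $\PP(R\ge r)\le\Phi(\Phi^{-1}(\PP(E))-r)$.
\item Under Assumption \ref{ass:gauss}, if $\PP_n\in\cP_n$ and $\PP_n(E)\to\pi$ along a subsequence, then along it $\limsup\PP_n(R\ge r)\le\Phi(\Phi^{-1}(\pi)-r)$.
\end{enumerate}
\end{proposition}

Part 2 follows from the Gaussian isoperimetric inequality. Part 1 is a vertex isoperimetric inequality for arbitrary product measures, in the tradition of Harper (1966) and Bobkov (1997); we have not found it stated in this form. The usual concentration bounds do not suffice, since we need a bound that is small \emph{relative to} $\PP(E)$ however small $\PP(E)$ is. The constant $\delta_n\sim2/\sqrt n$ is asymptotically sharp, as a majority of $n$ fair coins shows.

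\section{Examples}\label{sec:ex}

\subsection{Discrete Data}\label{sec:discrete}

In HM's Manski, Balke--Pearl and dynamic treatment examples, the bounds are built from $m$ cell probabilities conditional on a discrete instrument. Let $n_z$ be the number of observations with instrument value $z$, and let $n_0=\min_zn_z$. Form a box by allowing each probability to differ from its sample frequency by $\{\log(2m/\ve)/(2n_z)\}^{1/2}$. Under random sampling, Hoeffding's inequality given the instruments shows that the box has coverage at least $1-\ve$. Minimizing $L(d)$ and maximizing $U(d)$ over the box gives an exact base family with $\cD_0=\cD$. Cell probabilities may be zero or close to zero.

Replacing $k<n_0$ observations moves each frequency by at most $k/(n_0-k)$. If the vector of frequencies is at distance $x$ from the complement of the selection region, the exact count therefore satisfies
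\begin{equation}\label{eq:count}
N_E\ge n_0x/(1+x).
\end{equation}
This covers maximin, Hurwicz, minimax regret and undominated-set selection. No active index or auxiliary vector has to be conditioned on.

\subsection{Continuous Covariates and Infinitely Many Policies}\label{sec:cont}

Let $(Y_i,D_i,Z_i,X_i)$ be i.i.d., with $Y,D,Z$ binary and $\EE[Y(d)\mid Z,X]=\EE[Y(d)\mid X]$. Suppose that $e(z\mid X)=\PP(Z=z\mid X)\ge1/b$ is known. A policy $d(\cdot)$ and an instrument choice $j(\cdot)$ range over countable VC classes of binary functions of $X$. Define
\[
f^y_{d,j}=\mathbf 1\{Y=y,\ D=d(X),\ Z=j(X)\}/e(j(X)\mid X).
\]
Then $\sup_j\EE f^1_{d,j}\le\EE Y(d(X))\le\inf_j\EE(1-f^0_{d,j})$. Let $\hp$ collect the sample means of the functions $f^1_{d,j}$ and $1-f^0_{d,j}$, which take values in $[-b,b]$. Since they form a class of VC type, $\sqrt n\,\EE\|\hp-p\|\le B$ for a constant $B$ depending only on $b$ and the VC dimensions. By McDiarmid's inequality,
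\[
C_d(\ve)=\big[\widehat L(d)-c(\ve)/\sqrt n,\ \widehat U(d)+c(\ve)/\sqrt n\big],\qquad c(\ve)=B+b\sqrt{2\log(1/\ve)},
\]
is an exact base family with $\cD_0=\cD$.

If $E=\{\Gamma(\hp)\ge0\}$ for a 1-Lipschitz $\Gamma$, we can take $N_E=\max\{\lceil n\Gamma(\hp)/(2b)\rceil,0\}$. For instance, a program may be funded when its best Hurwicz value reaches a benchmark $w_0$:
\begin{equation}\label{eq:hurwicz}
\Gamma(\hp)=\sup_{d\in\cD}\{w\widehat L(d)+(1-w)\widehat U(d)\}-w_0,\qquad w\in[0,1].
\end{equation}

\subsection{Dependent Data and Simulation-Based Rules}\label{sec:dep}

Suppose that HM's Assumptions 4.1, 6.1, 6.2 and Part 1 of 6.3 hold. That is, the reduced form is finite-dimensional and uniformly asymptotically normal, with a bounded and consistently estimated covariance matrix. Let $\cT$ index its coordinates and the affine components. Let $s_\PP(t)$ be the larger of the asymptotic standard deviation and a fixed $s_0>0$, with sample analog $\widehat s(t)$. Assumption \ref{ass:gauss} then holds for the margin \eqref{eq:gmargin}. The band $\hp(t)\pm\Phi^{-1}(1-\ve/(2|\cT|))\,\widehat s(t)/\sqrt n$ gives an asymptotic base family with $\cD_0=\cD$. HM's polyhedral Assumption 4.2 and Parts 2--3 of their Assumption 6.3 are not needed. If Part 2 does hold, their projection interval can be used as the base.

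The quasi-Bayesian rule of Christensen et al.\ (2023) treats when
\[
\widehat\Gamma\equiv\frac{\sqrt n}{m}\sum_{i=1}^m\psi(\hp+\zeta_i)\ge0 .
\]
Here $\psi$ is the positive part of the upper bound minus the negative part of the lower bound, and the $\zeta_i$ are simulated from the estimated normal law of $\hp-p$. HM's Appendix A.4 treats fixed $m$ and leaves $m\to\infty$ open. The function $\psi$ is 2-Lipschitz in the affine components. So for any $m=m_n\to\infty$, the simulation error and the covariance estimation error in $\widehat\Gamma$ are uniformly $o_p(1)$. What remains is $\sqrt n\,\EE^*\psi(\hp+s_\PP G_\PP/\sqrt n)$, where $\EE^*$ integrates over an independent $G_\PP$, and this is a $2\|s_\PP\|$-Lipschitz function of $G_n$. Hence $R=\max\{\widehat\Gamma,0\}/(2\|\widehat s\|)$ satisfies Assumption \ref{ass:gauss} for the event of treating, and symmetrically for its complement. Theorem \ref{thm:asymp} thus provides conditional CIs for this rule as $m\to\infty$.

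\section{Construction and Validity of the Confidence Intervals}\label{sec:CI}

\subsection{Construction}

Fix $\alpha\in(0,1)$. For $q\in(0,1)$ define
\[
a(q)=\frac{\alpha q}{1+\log(1/q)},\qquad\rho(q)=\Phi^{-1}(q)-\Phi^{-1}\big(\alpha q-a(q)\big),
\]
and put $a(0)=0$ and $a(1)=\alpha$. If the selection probability is $q$, the total error allowed is $\alpha q$. We give $a(q)$ of it to the base interval and the rest to the event $R>\rho(q)$. By Lemma \ref{lem:mono}, $\rho$ increases continuously from $0$ to $\infty$. Set
\[
\widehat\pi=\rho^{-1}(R),\qquad\ha=a(\widehat\pi),
\]
with $\widehat\pi=0$ if $R=0$ and $\widehat\pi=1$ if $R=\infty$. We report $C_d(\ha)$. For $\alpha=0.05$, margins of $3.9$, $2.3$ and $1.4$ give $\ha$ of about $0.04$, $0.015$ and $0.0015$.

\subsection{Conditional Coverage}

\begin{theorem}\label{thm:finite}
Suppose Assumptions \ref{ass:bounds} and \ref{ass:ind} hold and the base family is exact. Then, for every $n$ and every $\PP\in\cP_n$ with $\PP(E)>0$,
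\[
\PP\big([L(d),U(d)]\subseteq C_d(\ha)\text{ for all }d\in\cD_0\mid E\big)\ge1-\alpha .
\]
\end{theorem}

\begin{theorem}\label{thm:asymp}
Suppose Assumptions \ref{ass:bounds} and \ref{ass:gauss} hold and the base family is asymptotic. Then
\[
\liminf_{n\to\infty}\inf_{\PP\in\cP_n}\Big[\PP\big([L(d),U(d)]\subseteq C_d(\ha)\text{ for all }d\in\cD_0\mid E\big)-(1-\alpha)\Big]\cdot\PP(E)\ge0 .
\]
\end{theorem}

With $\cD_0=\cD$, either theorem covers a policy picked in any way after $E$ has occurred. Applying the construction to each cell of a finite partition and averaging gives unconditional coverage as well.

\subsection{Safeguarding an Existing Interval}

A researcher may prefer to keep an interval $C^*$ that satisfies \eqref{eq:HM}, such as HM's. That statement means that, for some $0<\Delta_n\to0$ and all $\PP\in\cP_n$,
\begin{equation}\label{eq:Delta}
\PP\big(E,\ [L(d),U(d)]\not\subseteq C^*\big)\le\alpha\PP(E)+\Delta_n .
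\end{equation}
Let $C^\dagger$ equal $C^*$ when $R\ge\kappa_n$. Otherwise let it be the interval of Theorem \ref{thm:finite} for $d$, built with some $\alpha_n\to0$ in place of $\alpha$, or $\mathbb R$ if no exact base family is available.

\begin{theorem}\label{thm:gate}
Suppose Assumptions \ref{ass:bounds} and \ref{ass:ind} and \eqref{eq:Delta} hold, and $\kappa_n\sqrt{\log(1/\Delta_n)}\to\infty$. Then
\[
\liminf_{n\to\infty}\ \inf_{\PP\in\cP_n:\PP(E)>0}\PP\big([L(d),U(d)]\subseteq C^\dagger\mid E\big)\ge1-\alpha .
\]
If also $\kappa_n\to0$ and \eqref{eq:notie} below holds, then $\sup_{\PP\in\cP_n}\PP(E,\ C^\dagger\ne C^*)\to0$.
\end{theorem}

The choice $\kappa_n=(\log(1/\Delta_n))^{-1/4}$ meets both requirements. A fixed $\kappa_n=\kappa>0$ gives the coverage statement without any knowledge of $\Delta_n$.

\section{Length of the Confidence Intervals}\label{sec:length}

Coverage holds for every event, but the intervals are informative only if samples in $E$ do not pile up at its boundary. We use the condition that, for some $K_0<\infty$,
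\begin{equation}\label{eq:notie}
\limsup_{n\to\infty}\sup_{\PP\in\cP_n}\PP(E,\ R\le r)\le K_0r\qquad\text{for all }r\in(0,1].
\end{equation}

\begin{proposition}\label{prop:notie}
Condition \eqref{eq:notie} holds in each of the following cases.
\begin{enumerate}
\item The assumptions of HM's Theorem 6.1 hold with finitely many conditioning labels, and $E=\{d\in\cD(\hp)\}$ is written as the union of their polyhedra. The margin is either \eqref{eq:gmargin} or, for discrete data with instrument probabilities bounded away from zero, the one obtained from \eqref{eq:count}.
\item In Section \ref{sec:cont}, $E$ is given by \eqref{eq:hurwicz}, $R=\delta_n\max\{N_E-1,0\}$, and $\PP(Y=y,D=d\mid Z,X)\ge c_0>0$ for all $y,d\in\{0,1\}$.
\end{enumerate}
\end{proposition}

The boxes and bands in Section \ref{sec:ex} all satisfy
\begin{equation}\label{eq:radius}
C_d(\ve)\subseteq\big[\widehat L(d)-c(\ve)/\sqrt n,\ \widehat U(d)+c(\ve)/\sqrt n\big],\qquad c(\ve)=B+b\sqrt{2\log(1/\ve)},
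\end{equation}
for possibly random $B$ and $b$.

\begin{theorem}\label{thm:length}
Suppose \eqref{eq:radius} holds.
\begin{enumerate}
\item In every sample, $c(\ha)\le B+b\{\sqrt{2\log(1/\alpha)}+2+\log(3/\alpha)/R\}$.
\item As $R\to\infty$, $\ha\to\alpha$. As $R\to0$, $\sqrt{2\log(1/\ha)}\le(1+o(1))\log(1/\alpha)/R$.
\item Suppose \eqref{eq:notie} holds and $B$ and $b$ are bounded by a constant with probability tending to one uniformly. Then, for some $K_1$ and all large $x$,
\[
\limsup_{n\to\infty}\sup_{\PP\in\cP_n}\PP(E,\ c(\ha)>x)\le K_1/x .
\]
\end{enumerate}
\end{theorem}

The complexity of the policy class enters Part 1 only through the additive term $B$. Near the selection boundary the radius is at most about $b\log(1/\alpha)/R$. Some such growth is expected from Kivaranovic and Leeb (2021) and Hoff and Tokdar (2025). The next result shows that the constant cannot be lowered, even for a single point-identified parameter and under the weaker criterion \eqref{eq:HM}.

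\begin{proposition}\label{prop:lower}
Let the data be i.i.d.\ Bernoulli with mean $p\in[1/4,3/4]$, and let $L=U=p$, $E=\{\hp\ge1/2\}$ and $R=\delta_n(n\hp-\lceil n/2\rceil)$ on $E$. Hoeffding's inequality gives \eqref{eq:radius} with $b=1/2$. For any $\eta\in(0,1)$ and $r_0>0$, no sequence of intervals satisfying \eqref{eq:HM} has lower endpoints $\underline C_n$ with
\[
\sqrt n(\hp-\underline C_n)\le(1-\eta)\,b\log(1/\alpha)/R\qquad\text{whenever }0<R\le r_0 .
\]
\end{proposition}

Our intervals are not always shorter than HM's. They widen near every part of the selection boundary, including parts uncorrelated with the estimated endpoint. The finite-sample margin also scales by half the range of the data where the Gaussian margin uses a standard deviation. Theorem \ref{thm:gate} avoids both costs asymptotically for a fixed policy. In the other direction, our intervals can be shorter by an unbounded factor, because they do not condition on active indices.

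\begin{proposition}\label{prop:K}
For each $K$ there is a design with $K+1$ policies, satisfying HM's assumptions, in which the equal-weight Hurwicz rule selects $d^0$ with probability tending to one and the following holds as $n\to\infty$ and then $K\to\infty$. The endpoints of our interval for $d^0$ are within $O_p(n^{-1/2})$ of $L(d^0)$ and $U(d^0)$, uniformly in $K$. The distance from $L(d^0)$ to HM's conditional lower endpoint, built from their Proposition 4.2, is at least of order $Kn^{-1/2}$ in probability.
\end{proposition}

\appendix
\section{Technical Appendix}

The first lemma concerns normal mixtures. A Lipschitz transport bound of the same kind is proved in any dimension by Mikulincer and Shenfeld (2023) using heat flow. We give a direct one-dimensional proof.

\begin{lemma}\label{lem:mix}
If a random variable $\xi$ takes values in an interval of length $\gamma>0$, then
\[
\Phi^{-1}(\EE\Phi(\xi+\gamma))\ge\Phi^{-1}(\EE\Phi(\xi))+\gamma e^{-\gamma^2/8}.
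\]
\end{lemma}

\noindent\textbf{Proof:} Let $I=\phi\circ\Phi^{-1}$. This function is strictly concave on $(0,1)$, and $I'(\Phi(u))=-u$. The derivative of $t\mapsto\Phi^{-1}(\EE\Phi(\xi+t))$ is $\EE\phi(\xi+t)/I(\EE\Phi(\xi+t))$. It therefore suffices to show that
\begin{equation}\label{eq:mix}
\EE\phi(\xi)\ge e^{-\gamma^2/8}I(\EE\Phi(\xi))
\end{equation}
whenever $\xi$ takes values in an interval $[u_0,u_1]$ of length $\gamma$.

Let $J$ be the affine function equal to $I$ at $\Phi(u_0)$ and $\Phi(u_1)$. By concavity, $\EE\phi(\xi)\ge J(\EE\Phi(\xi))$. Let $\theta\in(0,1)$ be the minimum of $J/I$ on $[\Phi(u_0),\Phi(u_1)]$, attained at $\Phi(w)$ with $u_0<w<u_1$. We must show that $\theta\ge e^{-\gamma^2/8}$.

The function $J-\theta I$ is nonnegative on that interval and vanishes at $\Phi(w)$. So $J$ is $\theta$ times the tangent line of $I$ there. Define
\[
h(u)=\frac{\phi(w)-w\{\Phi(u)-\Phi(w)\}}{\phi(u)} .
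\]
Then $h\ge1$ by concavity, $h(w)=1$, and $h(u_0)=h(u_1)=1/\theta$. Differentiation gives $h'=uh-w$ and $h''=h+uh'$. Every critical point of $h$ is thus a strict local minimum, so $w$ is the only one.

For $0<\tau\le\log(1/\theta)$, let $u_-(\tau)<w<u_+(\tau)$ be the two solutions of $\log h=\tau$, and put $\ell=u_+-u_-$. Since $(\log h)'=u-w/h$,
\[
\ell'(\tau)=\frac1{u_+-we^{-\tau}}+\frac1{we^{-\tau}-u_-}\ge\frac4{\ell(\tau)} ,
\]
because the two denominators are positive and sum to $\ell(\tau)$. Hence $\ell(\tau)^2\ge8\tau$. Taking $\tau=\log(1/\theta)$ gives $\gamma^2\ge8\log(1/\theta)$, which proves \eqref{eq:mix}. $\blacksquare$

\begin{lemma}\label{lem:prod}
Let $A$ and $A'$ be measurable subsets of a product of $n$ probability spaces. Suppose $A'$ contains every point that differs from a point of $A$ in at most one coordinate. Then $\PP(A')\ge\Phi(\Phi^{-1}(\PP(A))+\delta_n)$.
\end{lemma}

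\noindent\textbf{Proof:} Let $\gamma_1=2$ and $\gamma_{n+1}=\gamma_ne^{-\gamma_n^2/8}$. We prove the inequality with $\gamma_n$ in place of $\delta_n$, by induction. For $n=1$, either $A$ is empty or $A'$ is the whole space.

For $n+1$ factors, let $A_x$ and $A'_x$ be the sections at the value $x$ of the last coordinate. Put $u(x)=\Phi^{-1}(\PP(A_x))$ and $M=\sup_xu(x)$. The induction hypothesis gives $\PP(A'_x)\ge\Phi(u(x)+\gamma_n)$. Also $A_y\subseteq A'_x$ for all $x$ and $y$, so $\PP(A'_x)\ge\Phi(M)$. If $M=-\infty$ then $\PP(A)=0$, and if $M=\infty$ then $\PP(A')=1$; the claim holds in both cases.

Otherwise let $\xi=\max\{u(S_{n+1}),M-\gamma_n\}$, which takes values in $[M-\gamma_n,M]$. By Fubini's theorem and the two bounds above,
\[
\PP(A)\le\EE\Phi(\xi),\qquad\PP(A')\ge\EE\Phi(\xi+\gamma_n).
\]
Lemma \ref{lem:mix} completes the induction.

Finally, $y_n=4/\gamma_n^2$ satisfies $y_1=1$ and $y_{n+1}=y_ne^{1/y_n}$. For $y\ge1$ we have $y+1\le ye^{1/y}\le y+1+1/y$. Hence $y_n\ge n$, and then $y_n\le n+\sum_{k<n}1/k\le n+1+\log n$. Thus $\gamma_n\ge\delta_n$. $\blacksquare$

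\medskip\noindent\textbf{Proof of Proposition \ref{prop:iso}:} For Part 1, let $A_k=\{N_E\ge k\}$. Lemma \ref{lem:prod} applies to each pair $(A_{k+1},A_k)$, and $A_1\subseteq E$. Iterating gives $\PP(A_{k+1})\le\Phi(\Phi^{-1}(\PP(E))-k\delta_n)$. It remains to note that $\{R\ge r\}\subseteq A_{k+1}$ for $k=\lceil r/\delta_n\rceil$.

For Part 2, we use the Gaussian isoperimetric inequality (Borell, 1975). It states that if $G$ is a centered Radon Gaussian element of a Banach space, $\mathcal K$ is the unit ball of its reproducing kernel Hilbert space and $A$ is a Borel set, then the inner probability that $G\in A+t\mathcal K$ is at least $\Phi(\Phi^{-1}(\PP(G\in A))+t)$ for $t\ge0$. The variances of $G_{\PP_n}$ are at most one, so its $\mathcal K$ lies in the unit ball of $\|\cdot\|$. Let $T=g(G_{\PP_n})$ and $0<\eta<r/2$. Taking $A=\{g\ge r-\eta\}$ and $t=r-2\eta$ gives
\[
\PP(T\ge r-\eta)\le\Phi\big(\Phi^{-1}(\PP(T\ge\eta))-r+2\eta\big).
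\]
By Assumption \ref{ass:gauss}, $\EE f(R)-\EE f(T)\to0$ for each Lipschitz $f$ that is constant beyond some point. Choosing piecewise linear $f$ yields
\[
\PP_n(R\ge r)\le\PP(T\ge r-\eta)+o(1),\qquad\PP(T\ge\eta)\le\PP_n(R>0)+o(1)\le\pi+o(1).
\]
Combine the three inequalities, let $n\to\infty$, and then let $\eta\to0$. $\blacksquare$

\begin{lemma}\label{lem:mono}
The function $a$ is continuous and increasing on $[0,1]$, and $\rho$ is a strictly increasing bijection from $(0,1)$ onto $(0,\infty)$.
\end{lemma}

\noindent\textbf{Proof:} The claim for $a$ is immediate. Define
\[
\beta(q)=\alpha-\frac{a(q)}q=\frac{\alpha\log(1/q)}{1+\log(1/q)} ,
\]
which decreases strictly from $\alpha$ to $0$. Then $\rho(q)>0$ is the solution in $r$ of $H(q,r)=\beta(q)$. The function $H$ is strictly decreasing in $r$, and it is nondecreasing in $q$ because $\Phi$ is log-concave. For $q<q'$ we get $H(q',\rho(q))\ge\beta(q)>\beta(q')$, so $\rho(q')>\rho(q)$. Clearly $\rho$ is continuous and $\rho(q)\to\infty$ as $q\to1$. By \eqref{eq:H}, $\rho(\bar\Phi(z))\le\log(1/\beta(\bar\Phi(z)))/z\to0$ as $z\to\infty$. $\blacksquare$

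\medskip\noindent\textbf{Proof of Theorem \ref{thm:finite}:} Let $\pi=\PP(E)$. Since $\ha\le\alpha$, we have $V(\alpha)\subseteq V(\ha)$, which settles the case $\pi=1$. Suppose $0<\pi<1$. If $R\le\rho(\pi)$, then $\ha\le a(\pi)$ by Lemma \ref{lem:mono}, and so $V(a(\pi))$ implies $V(\ha)$. Therefore
\begin{equation}\label{eq:split}
\PP\big(E\setminus V(\ha)\big)\le\PP(R>\rho(\pi))+\PP\big(V(a(\pi))^c\big).
\end{equation}
By Proposition \ref{prop:iso}, the first term is at most $\Phi(\Phi^{-1}(\pi)-\rho(\pi))=\alpha\pi-a(\pi)$. The second is at most $a(\pi)$, because $a(\pi)$ is a nonrandom level. Dividing by $\pi$ gives the result. $\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:asymp}:} It suffices to show that $\limsup\PP_n(E\setminus V(\ha))\le\alpha\pi$ along any subsequence with $\PP_n\in\cP_n$ and $\PP_n(E)\to\pi$. This is trivial if $\pi=0$. If $\pi=1$, it follows from $V(\alpha)\subseteq V(\ha)$. Otherwise, \eqref{eq:split} holds under each $\PP_n$ with this fixed number $\pi$. Part 2 of Proposition \ref{prop:iso} and the validity of the base family at the fixed level $a(\pi)$ bound the upper limits of its two terms by $\alpha\pi-a(\pi)$ and $a(\pi)$. $\blacksquare$

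\medskip\noindent\textbf{Proof of Theorem \ref{thm:gate}:} By Theorem \ref{thm:finite}, the conditional probability that $C^\dagger$ fails is at most
\[
\alpha_n+\PP\big([L(d),U(d)]\not\subseteq C^*,\ R\ge\kappa_n\mid E\big).
\]
If $\PP(E)\ge\sqrt{\Delta_n}$, the second term is at most $\alpha+\sqrt{\Delta_n}$ by \eqref{eq:Delta}. If $\PP(E)<\sqrt{\Delta_n}$, Proposition \ref{prop:iso} and \eqref{eq:H} bound it by
\[
H(\PP(E),\kappa_n)\le\exp\{-\kappa_n\Phi^{-1}(1-\sqrt{\Delta_n})\}.
\]
This tends to zero because $\Phi^{-1}(1-\sqrt{\Delta_n})\sim\sqrt{\log(1/\Delta_n)}$. For the last claim, $C^\dagger\ne C^*$ requires $R<\kappa_n$, and \eqref{eq:notie} applies. $\blacksquare$

\medskip\noindent\textbf{Proof of Proposition \ref{prop:notie}:} Below, $k_1,k_2,\dots$ are positive constants that do not depend on $n$, $\PP$ or $x$.

In case 1, the polyhedra involve finitely many nontrivial inequalities $v\hp\le c_v$. By HM's Assumptions 6.1 and 6.3, each $\sqrt n\,v(\hp-p)$ is uniformly asymptotically normal with variance bounded away from zero. So, for fixed $x>0$, the probability that $\sqrt n|c_v-v\hp|\le x$ for some $v$ is at most $k_1x+o(1)$ uniformly. On the rest of $E$, the estimate lies in one of the polyhedra at distance at least $k_2x/\sqrt n$ from its complement. With probability tending to one uniformly, $\|\widehat s\|$ is bounded by a constant and, in the discrete case, $n_0\ge k_3n$. Either \eqref{eq:gmargin} or \eqref{eq:count} then gives $R\ge k_4x$ for large $n$. Take $x=2r/k_4$.

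In case 2, $R\le r$ implies $\sqrt n\,\Gamma(\hp)\le br+o(1)$. A uniformly bounded class of VC type is uniformly Donsker (van der Vaart and Wellner, 1996, Theorem 2.8.3). It therefore suffices to bound the density of $\sqrt n\,\Gamma(p+G/\sqrt n)$, where $G$ is the Gaussian process with the covariance of the scores. Let $\zeta\sim N(0,1)$ be the jointly Gaussian variable that corresponds to the standardized sample mean of $Y$. Write $G=\zeta h+G'$, with $G'$ independent of $\zeta$ and $h(t)=\operatorname{Cov}(G(t),\zeta)$. We have
\[
\operatorname{Cov}(f^1_{d,j},Y)=(1-\EE Y)\,\EE f^1_{d,j}\ge c_0^2,\qquad\operatorname{Cov}(1-f^0_{d,j},Y)=\EE Y\,\EE f^0_{d,j}\ge c_0^2 ,
\]
so $h\ge c_0^2$ everywhere. Given $G'$, the variable $\sqrt n\,\Gamma(p+G/\sqrt n)$ thus increases in $\zeta$ at rate at least $c_0^2$. Its density is at most $\phi(0)/c_0^2$. $\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:length}:} We first record a bound. Let $z\ge0$ and $\lambda=-\log\bar\Phi(z)$. The normal hazard rate satisfies $\phi(x)/\bar\Phi(x)\le x+1$ for $x\ge0$, so $\lambda\le\log2+z+z^2/2$. It follows that $1+\lambda\le(1+\log2)e^z$ and $\lambda+\log(1+\lambda)\le(z+2)^2/2$. Hence
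\begin{equation}\label{eq:zbound}
\widehat\pi\ge\bar\Phi(z)\quad\Longrightarrow\quad\sqrt{2\log(1/\ha)}\le\sqrt{2\log(1/\alpha)}+z+2 .
\end{equation}

Part 1 is trivial if $R=0$. Otherwise take $z=\log(3/\alpha)/R$ and $q=\bar\Phi(z)\le1/2$. By \eqref{eq:H}, $H(q,R)\le\alpha/3\le\beta(q)$. Thus $\rho(q)\le R$, which means $\widehat\pi\ge q$, and \eqref{eq:zbound} applies.

In Part 2, the first claim follows from Lemma \ref{lem:mono}. For the second, fix $\alpha'<\alpha$ and take $z=\log(1/\alpha')/R$. For small $R$ we have $\beta(\bar\Phi(z))\ge\alpha'\ge H(\bar\Phi(z),R)$, so \eqref{eq:zbound} applies again. Then let $\alpha'\uparrow\alpha$.

For Part 3, when $B$ and $b$ are bounded, Part 1 shows that for large $x$ the event $c(\ha)>x$ forces $R$ to be at most a constant times $1/x$. Now use \eqref{eq:notie}. $\blacksquare$

\medskip\noindent\textbf{Proof of Proposition \ref{prop:lower}:} Suppose such intervals exist, and put $k=(1-\eta)\log(1/\alpha)$. Fix a large $z$ and let $p=1/2-z/(2\sqrt n)$. Then $X_n=2\sqrt n(\hp-1/2)$ converges in law to $N(-z,1)$, we have $E=\{X_n\ge0\}$, and $R=X_n+o_p(1)$ on $E$. If $k/z<R\le r_0$, then
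\[
2\sqrt n(\hp-\underline C_n)\le k/R<z\le X_n+z=2\sqrt n(\hp-p),
\]
so the interval misses $p$. The lower limit of the conditional noncoverage probability is thus at least
\[
\frac{\bar\Phi(z+k/z)-\bar\Phi(z+r_0)}{\bar\Phi(z)} .
\]
As $z\to\infty$ this tends to $e^{-k}=\alpha^{1-\eta}>\alpha$. Fix $z$ for which it exceeds $\alpha$. Since $\PP(E)\to\bar\Phi(z)>0$, this contradicts \eqref{eq:HM}. $\blacksquare$

\medskip\noindent\textbf{Proof of Proposition \ref{prop:K}:} Let $\hp$ be exactly normal with known covariance, and give each policy two lower components and one upper component. The first lower component of $d^0$ exceeds its second by one and has error $\zeta/\sqrt n$. Both bounds of $d^0$ exceed those of all other policies by at least one. For $k=1,\dots,K$, the two lower components of $d^k$ have equal means and errors $(\zeta+\xi_k+\omega_k)/\sqrt n$ and $\omega_k/\sqrt n$. The variables $\zeta$, $\xi_k$, $\omega_k$ and the remaining scaled errors are independent standard normals, so the covariance matrix is nonsingular.

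For $E=\{\widehat d=d^0\}$, the margin \eqref{eq:gmargin} diverges and $\ha\to\alpha$. Using the Bonferroni band for the three components of $d^0$ as the base gives the first claim.

HM condition on the active lower index of every policy, which is the sign of each $\zeta+\xi_k$, and on a residual that determines the $\xi_k$. This confines $\zeta$ to a subset of one cell of the partition of $\mathbb R$ by $-\xi_1,\dots,-\xi_K$. That cell has length $\ell_K=O_p(1/K)$. Let $F(\mu)$ be the truncated normal distribution function at the observed statistic, with scaled mean $\mu$. The derivative of $\log\{F/(1-F)\}$ in $\mu$ is the difference of two conditional means within the cell, so it is at most $\ell_K$ in absolute value. At the true mean $F$ is uniformly distributed, and at HM's lower endpoint it equals $1-\alpha_1$, where $\alpha_1$ is their lower-tail level. The scaled distance between these two points is therefore at least $|\Lambda-\log\{(1-\alpha_1)/\alpha_1\}|/\ell_K$, with $\Lambda$ standard logistic. This is at least of order $K$ in probability. $\blacksquare$

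\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. \emph{Quarterly Journal of Economics} 139.
\item Bakshi, S., Gao, L., Gao, Z. and Panigrahi, S. (2026). Flexible inference for winners with conditional validity. arXiv:2607.18545.
\item Berger, R. and Boos, D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association} 89.
\item Bobkov, S. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Annals of Probability} 25.
\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae} 30.
\item Chernozhukov, V., Lee, S. and Rosen, A. (2013). Intersection bounds: Estimation and inference. \emph{Econometrica} 81.
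\item Christensen, T., Moon, H. R. and Schorfheide, F. (2023). Optimal decision rules when payoffs are partially identified. Working paper.
\item Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. \emph{Proceedings of STOC}.
\item Han, S. and McCloskey, A. (2024). Post-selection inference for partially identified parameters. arXiv:2403.00422. Numbering refers to the version with this title.
\item Harper, L. (1966). Optimal numberings and isoperimetric problems on graphs. \emph{Journal of Combinatorial Theory} 1.
\item Hoff, P. and Tokdar, S. (2025). Selective and marginal selective inference for exceptional groups. arXiv:2509.13538.
\item Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. \emph{Journal of the American Statistical Association} 116.
\item Lee, J., Sun, D., Sun, Y. and Taylor, J. (2016). Exact post-selection inference, with application to the lasso. \emph{Annals of Statistics} 44.
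\item Manski, C. (1990). Nonparametric bounds on treatment effects. \emph{American Economic Review} 80.
\item McCloskey, A. (2024). Hybrid confidence intervals for informative uniform asymptotic inference after model selection. \emph{Biometrika} 111.
\item Mikulincer, D. and Shenfeld, Y. (2023). On the Lipschitz properties of transportation along heat flows. In \emph{Geometric Aspects of Functional Analysis}. Springer.
\item Panigrahi, S. (2023). Carving model-free inference. \emph{Annals of Statistics} 51.
\item Rogers, R., Roth, A., Smith, A. and Thakkar, O. (2016). Max-information, differential privacy, and post-selection hypothesis testing. \emph{Proceedings of FOCS}.
\item Shi, K. and Barber, R. F. (2026). Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403.
\item Terada, Y. and Shimodaira, H. (2017). Selective inference for the problem of regions via multiscale bootstrap. Preprint.
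\item Tian, X. and Taylor, J. (2017). Asymptotics of selective inference. \emph{Scandinavian Journal of Statistics} 44.
\item Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. \emph{Annals of Statistics} 46.
\item Tibshirani, R. J., Rinaldo, A., Tibshirani, R. and Wasserman, L. (2018). Uniform asymptotic inference and the bootstrap after model selection. \emph{Annals of Statistics} 46.
\item van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Walsh, M. et al. (2014). The statistical significance of randomized controlled trial results is frequently fragile: A case for a fragility index. \emph{Journal of Clinical Epidemiology} 67.
\item Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. arXiv:2212.09009.
\item Zrnic, T. and Fithian, W. (2025). A flexible defense against the winner's curse. arXiv:2411.18569.
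\item Zrnic, T. and Jordan, M. (2023). Post-selection inference via algorithmic stability. \emph{Annals of Statistics} 51.
\end{list}

\end{document}
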